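# Convergence and sharp rates of a path-following algorithm for 3D contact problems with Tresca friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kučera, Machalová, Netuka and Ženčák proposed an interior-point algorithm for minimizing a strictly convex quadratic function over a product of $m$ half-lines and $m$ discs. They proved its convergence, without a rate, assuming that the iterates are bounded. We show that the primal iterates converge without this assumption, and we determine the worst-case decay of the complementarity measure $\vartheta_k$. If all radii are positive, the decay is globally Q-linear, with no strict complementarity required. The iteration count then has the leading term $O(m\ln(1/\epsilon))$, whose constant depends on the spectral bounds, the smallest radius, the parameters and the initial point. The factor $m$ is sharp for fixed parameters. If some radius vanishes, the sharp order is $k^{-2}$ when Lagrange multipliers exist and $k^{-1}$ when they do not. Inexact Newton directions with a controlled residual are allowed. Primal convergence is also proved for feasible, smooth, strongly monotone variational inequalities with smooth convex constraints, without any constraint qualification.

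**Keywords:** interior-point algorithm; convergence rate; lower bounds; contact problems; friction

**AMS Subject Classification:** 65K05; 90C51; 74M10

## 1. Introduction

Our subject is the minimization

$$\min_{x\in\Omega}\ q(x),\qquad q(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

where $A\in\mathbb R^{3m\times3m}$ is symmetric and positive definite. The vector $x$ consists of blocks $x_i\in\mathbb R$, $i\in\mathcal B=\{1,\dots,m\}$, and $x_i\in\mathbb R^2$, $i\in\mathcal D=\{m+1,\dots,2m\}$, and

$$\Omega=\{x:\ x_i\ge l_i\ (i\in\mathcal B),\ \ \|x_i\|^2\le g_i^2\ (i\in\mathcal D)\},\qquad g_i\ge0.$$

This is the dual form of a discrete 3D contact problem with Tresca friction. Zero radii occur naturally. In the successive approximations for Coulomb friction, $g_i$ is a multiple of the normal contact force, which vanishes at nodes out of contact.

Kučera, Machalová, Netuka and Ženčák [6] solve (1) by an infeasible long-step path-following method, Algorithm PF. A variant was later applied to flows with threshold slip [2]. Their main result [6, Theorem 4.3] states that the algorithm converges if it generates a bounded sequence. They name the missing convergence rate as the weakness of their theory.

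Algorithm PF descends from the methods of Wright and Ralph for monotone problems [9, 10, 13]. The global theorems for those methods concern accumulation points. Their superlinear rates are local and, for nonlinear problems, need a strictly complementary solution. Tseng [11] proved global Q-linear convergence of a different method for monotone complementarity problems whose map is affine, or smooth and uniformly nondegenerate. He also obtained boundedness under a Slater-type condition. Haeser, Hinder and Ye [3] describe when the multipliers of infeasible methods stay bounded, taking primal convergence as a hypothesis. Hamad and Hinder [4] recently proved an $\tilde O(\epsilon^{-2/3})$ bound for a primal barrier method on smooth convex programs with a strictly feasible start. None of these results gives a global rate for Algorithm PF.

We prove that the primal iterates of Algorithm PF satisfy $\|x^{(k)}-x^*\|=O(\sqrt{\vartheta_k})$ and converge to the solution $x^*$ for all data in (1). The complementarity measure $\vartheta_k$ behaves as follows (Theorems 4.6 and 5.3).

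| Case | Upper bound | Lower bound |
|---|---|---|
| All $g_i>0$ | Q-linear; iteration count with leading term $Cm\ln(\vartheta_0/\epsilon)$ | Same order for fixed parameters, on problems with $\kappa(A)=3$ |
| Some $g_i=0$; multipliers exist | $\vartheta_k=O(k^{-2})$ | Attained on an example |
| No multipliers exist | $\vartheta_k=O(k^{-1})$ | Attained by every run |

The dependence of $C$ on the data is specified in Section 4. In the last case every run is unbounded, so the hypothesis of [6] never holds.

These are results about the algorithm of [6]. Problem (1) can also be solved by short-step barrier methods in $O(\sqrt m\ln(1/\epsilon))$ steps [7]; see [1] for conic methods in frictional contact. We do not improve that bound. Our lower bound shows that Algorithm PF with fixed parameters does not attain it.

Sections 2 and 3 recall the optimality conditions and the algorithm. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 treats general convex constraints, and Section 7 contains final comments.

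Throughout, $\|\cdot\|$ is the Euclidean norm, $\kappa(A)$ is the spectral condition number, and $e$ is the vector of ones. Vector inequalities are componentwise.

## 2. Notation and preliminaries

Write the constraints as $f(x)\le0$, with $f_i(x)=l_i-x_i$ for $i\in\mathcal B$ and $f_i(x)=\|x_i\|^2-g_i^2$ for $i\in\mathcal D$. Put

$$\mathcal D_0=\{i\in\mathcal D:g_i=0\},\qquad \mathcal D_+=\mathcal D\setminus\mathcal D_0,\qquad m_0=|\mathcal D_0|.$$

Let $v=(x,\nu,z)$, with multipliers $\nu\in\mathbb R^{2m}$ and slacks $z\in\mathbb R^{2m}$. The vector $\lambda=\sum_i\nu_i\nabla f_i(x)$ has the blocks $\lambda_i=-\nu_i$ for $i\in\mathcal B$ and $\lambda_i=2\nu_ix_i$ for $i\in\mathcal D$. Define

$$r=Ax-b+\lambda,\qquad s=f(x)+z,\qquad \vartheta=\frac{\nu^\top z}{2m},\qquad F(v)=\big(r,\,s,\,(\nu_iz_i)_{i=1}^{2m}\big).$$

The Karush–Kuhn–Tucker (KKT) conditions are

$$F(v)=0,\qquad \nu\ge0,\quad z\ge0. \tag{2}$$

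By convexity, every solution of (2) has $x=x^*$. Whether or not (2) is solvable, $\lambda^*=b-Ax^*$ belongs to the normal cone of $\Omega$ at $x^*$, and

$$\lambda-\lambda^*=r-A(x-x^*). \tag{3}$$

**Lemma 2.1.** *System (2) is solvable if and only if $\lambda_i^*=0$ for all $i\in\mathcal D_0$.*

*Proof.* The normal cone of $\Omega$ is the product of the normal cones of its factors. For a half-line or a disc of positive radius, this cone is generated by the constraint gradient if the constraint is active, and is $\{0\}$ otherwise. Such a block therefore always has a multiplier. For $i\in\mathcal D_0$ we have $x_i^*=0$, so $\lambda_i^*=2\nu_ix_i^*$ is solvable exactly when $\lambda_i^*=0$. ∎

## 3. Algorithm

The iterates lie in the neighborhood

$$\mathcal N(\gamma,\beta)=\{v:\ \|r\|\le\beta\vartheta,\ \|s\|\le\beta\vartheta,\ \nu\ge0,\ z\ge0,\ \nu_iz_i\ge\gamma\vartheta\ \text{for all }i\}. \tag{4}$$

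A point of this set with $\vartheta=0$ solves (2). At any other point of it, $\nu,z>0$. The Jacobi matrix $J$ of $F$ is then non-singular, because eliminating the $\nu$- and $z$-components leaves a positive definite matrix [6, Lemma 2.2].

**Algorithm PF.** Fix $\gamma,\omega\in(0,1)$, $\beta\ge1$ and $0<\sigma_{\min}\le\sigma_{\max}\le1/2$. Take $v^{(0)}\in\mathcal N(\gamma,\beta)$ with $\vartheta_0>0$. For $k=0,1,\dots$:

(1°) If $\vartheta_k=0$, stop. Otherwise select any $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$.

(2°) Find $\Delta v^{(k)}$ such that

$$J(v^{(k)})\Delta v^{(k)}=-F(v^{(k)})+(\xi^{(k)},0,\sigma_k\vartheta_ke),\qquad \|\xi^{(k)}\|\le\tfrac12\sigma_k\beta\vartheta_k. \tag{5}$$

(3°) Put $v^{(k+1)}=v^{(k)}+\alpha_k\Delta v^{(k)}$, where $\alpha_k\in(0,1]$ is the largest number for which $v^{(k+1)}\in\mathcal N(\gamma,\beta)$ and

$$\vartheta_{k+1}\le(1-\alpha_k\omega(1-\sigma_k))\vartheta_k. \tag{6}$$

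A steplength meeting the two requirements of (3°) is called *admissible*. If the algorithm stops, we extend the sequence of iterates by repeating its last element.

For $\xi^{(k)}=0$ this is the algorithm of [6] with zero stopping tolerance. The term $\xi^{(k)}$ is the residual left when the normal equations for $\Delta x$ are solved approximately and $\Delta\nu,\Delta z$ are recovered by substitution. We exclude the value $\gamma=1$, which is formally allowed in [6]. For that value the steplength bound of [6] vanishes, and a step exists only if all products $\Delta\nu_i\Delta z_i$ coincide.

We drop the index $k$ when discussing a single iteration. Put

$$\phi_i=-\Delta\nu_i,\quad w_i=0\quad(i\in\mathcal B),\qquad\quad \phi_i=2\nu_i\Delta x_i+2\Delta\nu_ix_i,\quad w_i=2\Delta\nu_i\Delta x_i\quad(i\in\mathcal D).$$

Then (5) reads

$$A\Delta x+\phi=\xi-r, \tag{7}$$

$$\Delta z_i-\Delta x_i=-s_i\ \ (i\in\mathcal B),\qquad \Delta z_i+2x_i^\top\Delta x_i=-s_i\ \ (i\in\mathcal D), \tag{8}$$

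$$z_i\Delta\nu_i+\nu_i\Delta z_i=\sigma\vartheta-\nu_iz_i. \tag{9}$$

At $v(\alpha)=v+\alpha\Delta v$ we have the exact expansions

$$r(\alpha)=(1-\alpha)r+\alpha\xi+\alpha^2w, \tag{10}$$

$$s_i(\alpha)=(1-\alpha)s_i\ \ (i\in\mathcal B),\qquad s_i(\alpha)=(1-\alpha)s_i+\alpha^2\|\Delta x_i\|^2\ \ (i\in\mathcal D), \tag{11}$$

$$\nu_i(\alpha)z_i(\alpha)=(1-\alpha)\nu_iz_i+\alpha\sigma\vartheta+\alpha^2\Delta\nu_i\Delta z_i. \tag{12}$$

Since $\sigma_k\le1/2$, condition (6) implies

$$\alpha_k\vartheta_k\le\frac2\omega(\vartheta_k-\vartheta_{k+1}). \tag{13}$$

## 4. Convergence analysis

Define

$$T=\max\Big\{1,\ \max_{i\in\mathcal D}\frac{g_i^2}{\|x_i^{(0)}\|^2+z_i^{(0)}}\Big\},\qquad \Lambda=\max_{i\in\mathcal D}\|\lambda_i^*\|,$$

and, at the current iterate,

$$M=m+\beta\sqrt{m_0}+(\beta^2+\Lambda^2)\vartheta. \tag{14}$$

The quantity $M$ does not increase along a run.

The letter $C$ denotes positive constants depending only on $\gamma,\omega,\sigma_{\min},T$, the extreme eigenvalues of $A$, and the smallest nonzero radius. They have no further dependence on $m$, $\beta$, $b$ or $l$. Unless stated otherwise, positive constants $c$ and those in $O(\cdot)$ may depend on the problem and the run, but not on $k$. The lemmas of this section concern iterates with $\vartheta>0$.

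The first lemma is a quantitative form of the steplength argument of [6, 9].

**Lemma 4.1.** *Suppose that, for all $\alpha\in[0,1]$,*

$$\|r(\alpha)-(1-\alpha)r-\alpha\xi\|\le\alpha^2R,\qquad \|s(\alpha)-(1-\alpha)s\|\le\alpha^2R.$$

*Put $\pi=\sum_i|\Delta\nu_i\Delta z_i|$. Then every $\alpha\in(0,1]$ satisfying*

$$\alpha(\pi+R/\beta)\le\tfrac12\min\{(1-\gamma)\sigma_{\min},\,1-\omega\}\,\vartheta$$

*is admissible.*

*Proof.* By (12), $|\vartheta(\alpha)-(1-\alpha+\alpha\sigma)\vartheta|\le\alpha^2\pi$. This gives (6), because $\alpha\pi\le(1-\omega)(1-\sigma)\vartheta$. It also gives

$$\nu_i(\alpha)z_i(\alpha)-\gamma\vartheta(\alpha)\ge\alpha(1-\gamma)\sigma\vartheta-2\alpha^2\pi\ge0.$$

For $0<\alpha'\le\alpha$ we have $\nu_i(\alpha')z_i(\alpha')\ge\alpha'\sigma\vartheta/2>0$, so $\nu(\alpha),z(\alpha)>0$ by continuity. Finally, both $\|r(\alpha)\|$ and $\|s(\alpha)\|$ are at most

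$$(1-\alpha)\beta\vartheta+\tfrac12\alpha\sigma\beta\vartheta+\alpha^2R\le\beta\big((1-\alpha+\alpha\sigma)\vartheta-\alpha^2\pi\big)\le\beta\vartheta(\alpha).\qquad∎$$

By (10) and (11), we may take $R=\|\Delta x\|^2+\|w\|$. The admissible steplengths together with $0$ form a closed set, so the largest one exists.

For $i\in\mathcal D$, introduce the current radius $\rho_i=(\|x_i\|^2+z_i)^{1/2}$. Thus $s_i=\rho_i^2-g_i^2$. Put $t_i=s_i/\rho_i^2$ for $i\in\mathcal D$ and $t_i=0$ for $i\in\mathcal B$.

**Lemma 4.2.** *We have $\rho_i^2\ge g_i^2/T$ and $|t_i|\le T$ for $i\in\mathcal D$, and*

$$\sum_{i\in\mathcal B}s_i^2+\sum_{i\in\mathcal D}\frac{s_i^2}{\rho_i^2}\le CM\vartheta. \tag{15}$$

*Proof.* By (11), $\rho_i(\alpha)^2\ge(1-\alpha)\rho_i^2+\alpha g_i^2$. The first claim follows by induction, and it implies $t_i=1-g_i^2/\rho_i^2\in[1-T,1]$. In (15), the indices in $\mathcal B\cup\mathcal D_+$ contribute at most $C\|s\|^2\le C\beta^2\vartheta^2$. Those in $\mathcal D_0$ contribute $\sum_{i\in\mathcal D_0}s_i\le\sqrt{m_0}\,\beta\vartheta$. ∎

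The next proof uses Pang's projection argument [8], which needs no multipliers at $x^*$.

**Lemma 4.3.** *We have $\|x-x^*\|^2+\|\lambda-\lambda^*\|^2\le CM\vartheta$.*

*Proof.* Let $\bar x$ be the projection of $x+\lambda$ onto $\Omega$, and let $d=x-\bar x$. For $i\in\mathcal B$ we have $d_i=\min\{z_i-s_i,\nu_i\}$, so $|d_i|\le\sqrt{\nu_iz_i}+|s_i|$. For $i\in\mathcal D$,

$$\|d_i\|=\big|\min\{g_i-\|x_i\|,\ 2\nu_i\|x_i\|\}\big|.$$

Replacing $g_i$ by $\rho_i$ changes this number by at most $|\rho_i-g_i|\le|s_i|/\rho_i$. After the replacement, both entries are nonnegative and their product is at most $\nu_i(\rho_i^2-\|x_i\|^2)=\nu_iz_i$. Hence $\|d_i\|\le\sqrt{\nu_iz_i}+|s_i|/\rho_i$, and (15) gives $\|d\|^2\le CM\vartheta$.

The vectors $\lambda+d$ and $\lambda^*$ are normal to $\Omega$ at $\bar x$ and $x^*$, respectively. By monotonicity of the normal cone and (3),

$$0\le(\lambda+d-\lambda^*)^\top(\bar x-x^*)=\big(r+d-Ad-A(\bar x-x^*)\big)^\top(\bar x-x^*).$$

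Thus $\|\bar x-x^*\|\le C(\|r\|+\|d\|)$. Since $\|r\|^2\le M\vartheta$, the bound on $x-x^*$ follows. The bound on $\lambda-\lambda^*$ then follows from (3). ∎

We now estimate the Newton direction without any bound on $\nu$. For linear constraints, it is standard to subtract a vector that absorbs the primal residual and then square the scaled equation (9); see [12, Chapter 6]. On a disc we choose this vector tangent to the scaling $(x_i,\nu_i,z_i)\mapsto(\eta x_i,\eta^{-1}\nu_i,\eta^2z_i)$. The scaling changes $\rho_i$ but preserves $\lambda_i$, so the shift introduces no factor $\nu_i$ into (7).

**Lemma 4.4.** *Put $E=\sum_i\big(\frac{z_i}{\nu_i}\Delta\nu_i^2+\frac{\nu_i}{z_i}\Delta z_i^2\big)$. Then $\pi\le E/2$ and*

$$E+\|\Delta x\|^2+\|\phi\|^2+\sum_{i\in\mathcal D}\frac{\nu_iz_i}{\rho_i}\|\Delta x_i\|\le CM\vartheta. \tag{16}$$

*Proof.* The first claim is the arithmetic–geometric mean inequality. Let $u_i=s_i$ for $i\in\mathcal B$ and $u_i=-t_ix_i/2$ for $i\in\mathcal D$. By (15), $\|u\|^2\le CM\vartheta$. Set

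$$\hat x=\Delta x-u,\qquad \hat\nu_i=\Delta\nu_i-\tfrac12t_i\nu_i,\qquad \hat z_i=\Delta z_i+t_iz_i.$$

Equation (8) and the definition of $\phi$ give

$$\hat z_i=\hat x_i,\quad\phi_i=-\hat\nu_i\quad(i\in\mathcal B),\qquad\quad \hat z_i=-2x_i^\top\hat x_i,\quad\phi_i=2\nu_i\hat x_i+2\hat\nu_ix_i\quad(i\in\mathcal D).$$

Equation (7) becomes $A\hat x+\phi=-\tilde r$, where $\tilde r=r-\xi+Au$ satisfies $\|\tilde r\|^2\le CM\vartheta$. Multiplying it by $\hat x^\top$, we get

$$\hat\nu^\top\hat z=\hat x^\top A\hat x+2\sum_{i\in\mathcal D}\nu_i\|\hat x_i\|^2+\tilde r^\top\hat x. \tag{17}$$

Equation (9) becomes

$$z_i\hat\nu_i+\nu_i\hat z_i=\sigma\vartheta-(1-t_i/2)\nu_iz_i.$$

By (4) and Lemma 4.2, its right-hand side has modulus at most $(2T/\gamma)\nu_iz_i$. Square this equation, divide by $\nu_iz_i$, and sum over $i$. Using (17) and $-2\tilde r^\top\hat x\le\hat x^\top A\hat x+\tilde r^\top A^{-1}\tilde r$, we obtain

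$$\sum_i\Big(\frac{z_i}{\nu_i}\hat\nu_i^2+\frac{\nu_i}{z_i}\hat z_i^2\Big)+\hat x^\top A\hat x+4\sum_{i\in\mathcal D}\nu_i\|\hat x_i\|^2\le\frac{8T^2}{\gamma^2}m\vartheta+\tilde r^\top A^{-1}\tilde r\le CM\vartheta. \tag{18}$$

Since $\sum_it_i^2\nu_iz_i\le2T^2m\vartheta$ and $\|u\|^2\le CM\vartheta$, this bounds $E$ and $\|\Delta x\|^2$. Then (7) bounds $\|\phi\|^2$. Finally, $\sqrt{z_i}\le\rho_i$ and $\|u_i\|\le T\rho_i/2$ give

$$\frac{\nu_iz_i}{\rho_i}\|\Delta x_i\|\le\sqrt{\nu_iz_i}\,\sqrt{\nu_i}\,\|\hat x_i\|+\frac T2\nu_iz_i\qquad(i\in\mathcal D).$$

Summation, the Cauchy–Schwarz inequality and (18) complete the proof. ∎

It remains to bound $w$. Let $i\in\mathcal D$. Multiply the definition of $\phi_i$ by $x_i^\top$ and use (8) and (9) to get

$$(z_i+2\|x_i\|^2)\Delta\nu_i=\sigma\vartheta-\nu_iz_i+\nu_is_i+x_i^\top\phi_i. \tag{19}$$

With $\delta_i=\Delta\nu_i/\nu_i$, we also have

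$$2\nu_i\Delta x_i=\phi_i-\delta_i\lambda_i,\qquad w_i=\delta_i(\phi_i-\delta_i\lambda_i),\qquad \delta_i^2\le\frac{E}{\gamma\vartheta}\le CM. \tag{20}$$

**Lemma 4.5.** *We have $\sum_{i\in\mathcal D_+}\|w_i\|\le C\beta M\vartheta$, and $\|w_i\|=O(\sqrt\vartheta+\|\lambda_i^*\|)$ for $i\in\mathcal D_0$.*

*Proof.* Let $i\in\mathcal D_+$, so that $1/\rho_i\le C$ and $|t_i|\le\min\{T,C|s_i|\}$. Insert $\nu_is_i=t_i(\nu_iz_i+x_i^\top\lambda_i/2)$ into (19). Since $z_i+2\|x_i\|^2\ge\rho_i^2$ and $\|x_i\|\le\rho_i$, we get

$$|\Delta\nu_i|\le C\Big(\frac{\nu_iz_i}{\rho_i}+\|\phi_i\|+\|\lambda_i-\lambda_i^*\|+\Lambda|s_i|\Big).$$

Multiply by $2\|\Delta x_i\|$ and sum. Lemmas 4.3 and 4.4 yield

$$\sum_{i\in\mathcal D_+}\|w_i\|\le C\big(M\vartheta+\Lambda\beta\vartheta\sqrt{M\vartheta}\big)\le C\beta M\vartheta,$$

because $\Lambda^2\vartheta\le M$. The second claim follows from (20) and the same two lemmas. ∎

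**Theorem 4.6.** *For any data in (1), every run of Algorithm PF satisfies $\vartheta_k\to0$ and $\|x^{(k)}-x^*\|=O(\sqrt{\vartheta_k})$. Moreover:*

*(i) If all radii are positive, then $\|v^{(k)}-v^*\|=O(\sqrt{\vartheta_k})$ for a solution $v^*$ of (2), and*

$$\vartheta_{k+1}\le\Big(1-\frac1{C\,(m+(\beta^2+\Lambda^2)\vartheta_k)}\Big)\vartheta_k\qquad\text{for all }k\ge0. \tag{21}$$

*For $0<\epsilon<\vartheta_0$, we have $\vartheta_k\le\epsilon$ whenever*

$$k\ge C\Big(m\ln\frac{\vartheta_0}{\epsilon}+(\beta^2+\Lambda^2)\vartheta_0\Big). \tag{22}$$

*(ii) If some radius vanishes and (2) is solvable, then $\vartheta_k=O(k^{-2})$.*

*(iii) If (2) is not solvable, then $\vartheta_k=O(k^{-1})$.*

*Proof.* The bound on $x^{(k)}-x^*$ is Lemma 4.3. Lemmas 4.1, 4.4 and 4.5 show that every step satisfies

$$\frac1{\alpha_k}\le CM+\frac{C}{\beta\vartheta_k}\sum_{i\in\mathcal D_0}\|w_i^{(k)}\|. \tag{23}$$

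In case (i) the sum is empty, so (13) gives (21). If $\vartheta_{j+1}>0$, then (13) and (23) also give

$$\frac\omega2\le\frac{\vartheta_j-\vartheta_{j+1}}{\alpha_j\vartheta_j}\le C\Big(m\ln\frac{\vartheta_j}{\vartheta_{j+1}}+(\beta^2+\Lambda^2)(\vartheta_j-\vartheta_{j+1})\Big).$$

Summing over $j<k$ for any $k$ with $\vartheta_k>\epsilon$ proves (22). Next, we have

$$z=s-f(x),\qquad \nu_i=-\lambda_i\ \ (i\in\mathcal B),\qquad \nu_i=\frac{\nu_iz_i+x_i^\top\lambda_i/2}{g_i^2+s_i}\ \ (i\in\mathcal D).$$

Here $s$ and $\nu_iz_i$ are $O(\vartheta)$. By Lemmas 4.2 and 4.3, $z^{(k)}$ and $\nu^{(k)}$ converge with error $O(\sqrt{\vartheta_k})$. The limit of $v^{(k)}$ solves (2) by continuity.

In case (ii), Lemmas 2.1 and 4.5 and (23) give $\alpha_k\ge c\vartheta_k^{\tau}$ with $\tau=1/2$. In case (iii), the same bound holds with $\tau=1$. By (13), $\vartheta_{k+1}\le(1-c\vartheta_k^\tau)\vartheta_k$. Unless the algorithm stops, Bernoulli's inequality yields $\vartheta_{k+1}^{-\tau}\ge\vartheta_k^{-\tau}+c\tau$. Hence $\vartheta_k=O(k^{-1/\tau})$. ∎

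*Remark 1.* The initial point used in [6] is $x^{(0)}=0$, $\nu^{(0)}=z^{(0)}=e$, with $\beta$ the larger of $1$ and a fixed multiple of the initial residual norm. Consider a family of problems in which the radii and the eigenvalues of $A$ lie in a fixed compact subinterval of $(0,\infty)$, and the entries of $b$ and $l$ are uniformly bounded. Then $T$ is bounded, $\vartheta_0=1$, and $\beta^2+\Lambda^2$ is at most a constant times $m$. The whole bound (22) is therefore at most a constant times $m(1+\ln(1/\epsilon))$.

## 5. Lower bounds

The residual tests in (4) limit the total second-order error that a run can accumulate. If the individual errors cannot cancel, the steps must be short.

**Lemma 5.1.** *For every $k$ and $i\in\mathcal D$, with sums taken over the steps actually performed,*

$$\Big\|\sum_{j\ge k}\alpha_j^2w^{(j)}\Big\|\le\frac{4\beta}{\omega}\vartheta_k,\qquad \sum_{j\ge k}\|x_i^{(j+1)}-x_i^{(j)}\|^2\le\frac{4\beta}{\omega}\vartheta_k.$$

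*Proof.* The residuals tend to zero by Theorem 4.6. Summing (10), we obtain

$$\sum_{j\ge k}\alpha_j^2w^{(j)}=-r^{(k)}+\sum_{j\ge k}\alpha_j(r^{(j)}-\xi^{(j)}).$$

By (4), (5) and (13), the right-hand side has norm at most $\beta(1+3/\omega)\vartheta_k$. The second inequality follows from (11) in the same way. ∎

**Lemma 5.2.** *Let $\tau\in\{1/2,1\}$. Suppose that a run is infinite and that a fixed vector $h$ satisfies $h^\top w^{(j)}\le-c\vartheta_j^{1-\tau}$ for all large $j$. Then $\vartheta_k\ge c'k^{-1/\tau}$ for some $c'>0$ and all $k\ge1$.*

*Proof.* Lemma 5.1 gives

$$\sum_{j\ge k}\alpha_j^2\vartheta_j^{1-\tau}=O(\vartheta_k). \tag{24}$$

In particular, $\alpha_k\to0$. By (12) and Lemma 4.4,

$$\vartheta_j-\vartheta_{j+1}\le CM\alpha_j\vartheta_j, \tag{25}$$

so $\vartheta_{j+1}/\vartheta_j\to1$.

For large $k$, let $k'<k$ be the last index with $\vartheta_{k'}\ge2\vartheta_k$. Since $k'\to\infty$ with $k$, eventually $\vartheta_{k'}\le4\vartheta_k$. Then (25) gives $\sum_{j=k'}^{k-1}\alpha_j\ge c$, whereas (24) gives $\sum_{j=k'}^{k-1}\alpha_j^2=O(\vartheta_k^\tau)$. By the Cauchy–Schwarz inequality, $k\vartheta_k^\tau$ is bounded away from zero. ∎

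We also need the fact that a large multiplier of a zero radius keeps growing. For $i\in\mathcal D_0$, the right-hand side of (19) is

$$\sigma\vartheta+\nu_i\|x_i\|^2+x_i^\top\phi_i\ge\sigma\vartheta+\tfrac12\nu_i\|x_i\|^2-\frac{\|\phi_i\|^2}{2\nu_i}.$$

By (16), the subtracted term is at most $\sigma\vartheta/2$ once $\nu_i\ge CM$ for a suitable $C$. Since $\vartheta\ge\nu_iz_i/(2m)$, we conclude that

$$i\in\mathcal D_0,\quad\nu_i\ge CM\qquad\Longrightarrow\qquad\delta_i\ge\frac{\sigma_{\min}}{4m}. \tag{26}$$

Our examples have the data

$$l=0,\qquad b=0,\qquad q(x)=\tfrac12\|x\|^2-\frac{y}{2\sqrt m}\sum_{i\in\mathcal B}x_i, \tag{27}$$

where $y$ is the first coordinate of $x_{m+1}$. The eigenvalues of $A$ are $1/2$, $1$ and $3/2$. For any radii, $x^*=\lambda^*=0$, so (2) is solvable.

**Theorem 5.3.** *Fix any parameters allowed in Algorithm PF. The following statements hold for all permitted choices of $\sigma_k$ and $\xi^{(k)}$.*

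*(i) Consider (27) with all radii equal to $1$, and suppose that $K=\lfloor\gamma\omega m/(256\beta)\rfloor\ge1$. There is $\bar\vartheta>0$, depending on $m$ and the parameters, such that every run with $T=1$ and $\vartheta_0\le\bar\vartheta$ satisfies*

$$\vartheta_k\ge C^{-1}4^{-k/K}\vartheta_0\qquad(k\ge0),$$

*with $C$ independent of $m$. Such runs exist. Thus, for fixed parameters, the factor $m$ in (22) has the optimal order.*

*(ii) Consider (27) with $m=1$ and zero radius. There is an initial point from which $\vartheta_k\ge ck^{-2}$ and $\|x^{(k)}-x^*\|\ge ck^{-1}$ for all $k\ge1$.*

*(iii) For every problem (1) for which (2) is unsolvable, every run is infinite, $\|\nu^{(k)}\|\to\infty$, and $\vartheta_k\ge c/k$ for $k\ge1$. Moreover, $\|x^{(k)}-x^*\|\ge k^{-P}$ for some $P>0$ and all large $k$.*

*Proof.* In the examples we have $T=1$ and take $\vartheta_0\le1$. The constants in the following single-iterate estimates then depend only on $m$ and the parameters. For (27), the residual bounds give

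$$z_i=x_i+O(\vartheta),\qquad \nu_i=x_i-\frac y{2\sqrt m}+O(\vartheta)\qquad(i\in\mathcal B), \tag{28}$$

$$(1+2\nu_{m+1})y=\frac1{2\sqrt m}\sum_{i\in\mathcal B}x_i+O(\vartheta). \tag{29}$$

Since $z>0$, these imply $y\ge-O(\vartheta)$. Hence $\max\{\nu_i,z_i\}\le x_i+O(\vartheta)$, and (4) gives

$$x_i\ge\sqrt{\gamma\vartheta}-O(\vartheta)\qquad(i\in\mathcal B). \tag{30}$$

(i) Lemma 4.3 gives $z_{m+1}=1+O(\vartheta)$, so $\nu_{m+1}=O(\vartheta)$ for small $\vartheta$. By (29) and (30), there is $\bar\vartheta\in(0,\beta^{-2}]$ such that

$$y\ge\tfrac14\sqrt{\gamma m\vartheta}\qquad\text{whenever }\vartheta\le\bar\vartheta.$$

If $j\le K$ steps are performed after iterate $k$, Lemma 5.1 and the Cauchy–Schwarz inequality give

$$|y^{(k+j)}-y^{(k)}|^2\le\frac{4\beta K}{\omega}\vartheta_k\le\frac{64\beta K}{\gamma\omega m}(y^{(k)})^2\le\tfrac14(y^{(k)})^2.$$

Thus $y^{(k+j)}\ge y^{(k)}/2>0$. The run never stops, and $y^{(k)}\ge2^{-1-k/K}y^{(0)}$.

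Here $M\le2m$, so Lemma 4.3 gives $(y^{(k)})^2\le Cm\vartheta_k$. Together with $(y^{(0)})^2\ge\gamma m\vartheta_0/16$, this proves the bound. Points of the central path with small $\vartheta$ are valid initial points, since they have $r=s=0$ and hence $T=1$.

(ii) For $0<\eta\le1/2$, let

$$\mathcal R=\{v\in\mathcal N(\gamma,\beta):\ 0<\vartheta\le\eta^2,\ \ \nu_2\ge1/\eta,\ \ \nu_1z_1\ge\nu_2z_2\}.$$

To see that $\mathcal R$ is nonempty, take

$$x_1=z_1=\eta,\quad \nu_2=\frac1\eta,\quad y=\frac{\eta}{2+4\nu_2},\quad x_2=(y,0)^\top,\quad \nu_1=\eta-\frac y2,\quad z_2=\eta\nu_1z_1.$$

Then $r=0$, $s_1=0$, $\nu_1z_1=\nu_2z_2=\vartheta\in[\eta^2/2,\eta^2]$, and $0<s_2=y^2+\eta\vartheta\le\vartheta$.

We show that $\mathcal R$ is invariant when $\eta$ is small. Let $v\in\mathcal R$; the constants below do not depend on $\eta$. By Lemmas 4.3 and 4.4, the vectors $x,\lambda,\Delta x,\phi$ are $O(\sqrt\vartheta)$. By (20) and (26), $c\le\delta_2\le O(1)$. Consequently, $x_2=\lambda_2/(2\nu_2)$ and $\Delta x_2=(\phi_2-\delta_2\lambda_2)/(2\nu_2)$ are $O(\sqrt\vartheta/\nu_2)$.

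Write $\approx$ for equality up to $O(\eta\sqrt\vartheta)$, and note that $\vartheta\le\eta\sqrt\vartheta$. From (28), (7) and (8),

$$\nu_1\approx z_1\approx x_1,\qquad \Delta\nu_1\approx\Delta z_1\approx\Delta x_1.$$

As $\nu_1z_1\ge\vartheta$, equation (9) gives $2x_1\Delta x_1\le-\vartheta/2+O(\eta\vartheta)$. By (30), $0<x_1=O(\sqrt\vartheta)$. For small $\eta$ it follows that $\Delta x_1\le-c\sqrt\vartheta$, and therefore $\Delta\nu_1\Delta z_1>0$.

On the other hand, $\Delta\nu_2>0$, and (8) gives

$$\Delta z_2=-z_2-\|x_2\|^2-2x_2^\top\Delta x_2\le-z_2+\|\Delta x_2\|^2\le-\frac{\gamma\vartheta}{\nu_2}+O\Big(\frac{\vartheta}{\nu_2^2}\Big)<0.$$

So $\nu_2$ increases, and by (12) the inequality $\nu_1z_1\ge\nu_2z_2$ is preserved.

By (29) and (7), the first coordinates of $\lambda_2$ and $\phi_2$ are $\approx x_1/2$ and $\approx\Delta x_1/2$, respectively. By (20), the first coordinate of $w_2$ is then at most $-c\sqrt\vartheta$. Equation (10) gives $\alpha^2\|w\|\le3\beta\vartheta$ for every admissible $\alpha$, so $\alpha^2=O(\eta)$. By (25), the next value of $\vartheta$ is positive for small $\eta$.

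Thus a run started in $\mathcal R$ stays there and is infinite. Lemma 5.2 with $\tau=1/2$ gives $\vartheta_k\ge ck^{-2}$, and (30) gives the bound on $x^{(k)}$.

(iii) The run is infinite because (2) has no solution. By Lemma 2.1, there is $i\in\mathcal D_0$ with $\lambda_i^*\ne0$. Since $x_i^{(k)}\to0$ and $2\nu_i^{(k)}x_i^{(k)}\to\lambda_i^*$, we have $\nu_i^{(k)}\to\infty$. By (20) and (26), $\delta_i^{(k)}$ eventually lies between two positive constants. As $\phi^{(k)}\to0$, formula (20) gives $(\lambda_i^*)^\top w_i^{(k)}\le-c$ for large $k$. Lemma 5.2 with $\tau=1$ yields $\vartheta_k\ge c/k$.

Finally, (13) gives $\sum_{j<k}\alpha_j\le(2/\omega)\ln(\vartheta_0/\vartheta_k)=O(\ln k)$. Hence $\nu_i^{(k)}=\nu_i^{(0)}\prod_{j<k}(1+\alpha_j\delta_i^{(j)})$ grows at most polynomially. The last claim follows from $\|x^{(k)}-x^*\|\ge\|\lambda_i^{(k)}\|/(2\nu_i^{(k)})$. ∎

## 6. General convex constraints

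Now let $\Omega=\{x\in\mathbb R^n:f_i(x)\le0,\ i=1,\dots,p\}$ be nonempty, where the $f_i$ are convex with locally Lipschitz Hessians. Let $\Phi:\mathbb R^n\to\mathbb R^n$ be strongly monotone with modulus $a>0$ and have a locally Lipschitz Jacobi matrix. There is a unique $x^*\in\Omega$ such that

$$\Phi(x^*)^\top(x-x^*)\ge0\qquad\text{for all }x\in\Omega.$$

This is the strongly monotone case of the problem studied in [9, 10]. Apply Algorithm PF with

$$r=\Phi(x)+\sum_i\nu_i\nabla f_i(x),\qquad s=f(x)+z,\qquad \vartheta=\nu^\top z/p.$$

The matrix $H=\Phi'(x)+\sum_i\nu_i\nabla^2f_i(x)$ satisfies $h^\top Hh\ge a\|h\|^2$ for all $h$, so the Newton systems are non-singular. Relations (9), (12), (13) and Lemma 4.1 remain valid with the same proofs.

The proof below compares the iterate with a convex combination of an earlier iterate and a feasible point. This is a standard device for infeasible methods; see [5, 12].

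**Theorem 6.1.** *Under these assumptions, every run satisfies $\vartheta_k\to0$ and $x^{(k)}\to x^*$. If $f(x^\circ)<0$ for some $x^\circ$, then the run is bounded and $\vartheta_k=O(k^{-2})$. If the gradients of the constraints active at $x^*$ are linearly independent, then $\vartheta_k\to0$ Q-linearly.*

*Proof.* We may assume that the run is infinite.

*Step 1: bounded runs.* Suppose that the run is bounded. The first two block equations of (5) give

$$\Delta\nu^\top\Delta z=\Delta x^\top H\Delta x+(r-\xi)^\top\Delta x-s^\top\Delta\nu.$$

With $E$ as in Lemma 4.4, equation (9) gives $E+2\Delta\nu^\top\Delta z=O(\vartheta)$. Also, $|\Delta\nu_i|\le\nu_i\sqrt{E/(\gamma\vartheta)}$. Therefore

$$E+2a\|\Delta x\|^2=O\big(\vartheta+\vartheta\|\Delta x\|+\sqrt{\vartheta E}\big).$$

It follows that $E+\|\Delta x\|^2=O(\vartheta)$ and $\Delta\nu_i=O(\nu_i)$. By Taylor's formula, Lemma 4.1 applies with

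$$R=O(\|\Delta x\|^2+\|\Delta\nu\|\,\|\Delta x\|). \tag{31}$$

Thus $R=O(\sqrt\vartheta)$ and $\alpha_k\ge c\sqrt{\vartheta_k}$. As in Theorem 4.6, this gives $\vartheta_k=O(k^{-2})$.

*Step 2: arbitrary runs.* Fix an index $k_0$ and a point $x^\circ\in\Omega$. For $k\ge k_0$, put

$$\theta_k=\prod_{j=k_0}^{k-1}(1-\alpha_j),\qquad \bar x=\theta_kx^{(k_0)}+(1-\theta_k)x^\circ,\qquad \zeta=\theta_kz^{(k_0)}-(1-\theta_k)f(x^\circ)\ge0.$$

Convexity gives $s(\alpha)\ge(1-\alpha)s$. Hence $s^{(k)}\ge\theta_ks^{(k_0)}$ and $s^{(k)}-f(\bar x)\ge\zeta$.

Multiply the definition of $r$ by $(x-\bar x)^\top$. Using strong monotonicity and $\nabla f_i(x)^\top(x-\bar x)\ge f_i(x)-f_i(\bar x)$, we obtain at iterate $k$

$$a\|x-\bar x\|^2+\nu^\top\zeta\le p\vartheta+(r-\Phi(\bar x))^\top(x-\bar x). \tag{32}$$

Since $\bar x$, $r$ and $\vartheta$ are bounded, so are $x$, $z=s-f(x)$ and $\nu^\top\zeta$.

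If $\vartheta_k\not\to0$, then $\sum_k\alpha_k<\infty$ by (13). For large $k_0$ we then have $\theta_k\ge1/2$ for all $k\ge k_0$, so $\zeta\ge z^{(k_0)}/2$. The run is bounded, and Step 1 gives a contradiction. Therefore $\vartheta_k\to0$.

If $x^\circ$ can be chosen with $f(x^\circ)<0$, the components of $\zeta$ are bounded away from zero. The run is again bounded, and Step 1 applies. All its accumulation points satisfy the KKT conditions, so $x^{(k)}\to x^*$.

If no such point exists, take $k_0=0$ and $x^\circ=x^*$. Some $i$ has $f_i(x^{(0)})\ge0$, so $s_i^{(0)}>0$ and $\theta_k\le\beta\vartheta_k/s_i^{(0)}\to0$. Every accumulation point $\tilde x$ of $\{x^{(k)}\}$ lies in $\Omega$, and (32) gives

$$a\|\tilde x-x^*\|^2\le-\Phi(x^*)^\top(\tilde x-x^*)\le0.$$

Hence $x^{(k)}\to x^*$ in this case too.

*Step 3: independent gradients.* Linear independence provides a direction that decreases all active constraints. A strictly feasible point therefore exists, and the estimates of Step 1 hold.

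For an inactive index $i$, $z_i^{(k)}$ has a positive limit, so $\nu_i$ and $\Delta\nu_i$ are $O(\vartheta)$. The first block equation of (5) then gives

$$\sum_{i:\,f_i(x^*)=0}\Delta\nu_i\nabla f_i(x)=O(\sqrt\vartheta).$$

These gradients are uniformly independent near $x^*$, so $\Delta\nu=O(\sqrt\vartheta)$. Now (31) gives $R=O(\vartheta)$, and Lemma 4.1 gives $\inf_k\alpha_k>0$. The Q-linear rate follows from (13). ∎

## 7. Conclusions and comments

The boundedness hypothesis of [6, Theorem 4.3] holds automatically for positive radii and always fails when multipliers do not exist. The primal iterates converge in every case. The three worst-case orders of $\vartheta_k$ are sharp, and so is the factor $m$ in the linear case when the parameters are fixed. In particular, uniform spectral bounds on $A$ do not make the iteration count independent of the problem size. The lower bound in Theorem 5.3(i) is proportional to $m/\beta$, which is consistent with the use of very large $\beta$ in [6]. We have not determined the optimal dependence on $m$ when $\beta$ grows with $m$.

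Two consequences concern implementation. First, the inequality in (5) is a computable stopping test for the inner solver of the normal equations, and it preserves all the rates. Second, blocks with $g_i=0$ should be fixed at zero and removed beforehand. The proofs of Section 4 do not use the equality of the numbers of half-lines and discs, so this removal restores linear convergence.

The analysis assumes that the radii stay fixed during a run. It applies to each Tresca subproblem in the successive approximations for Coulomb friction, but not to the variant in [6, Section 6.3] that updates the radii at every Newton step.
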